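\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}
\def\ri{\operatorname{ri}}
\def\cone{\operatorname{cone}}

\begin{document}

\title[The price of a nonconvex representation]{On the price of a nonconvex representation of the feasible set in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of a smooth convex function over a convex set $\K=\{x:g_j(x)\le0,\ j=1,\dots,m\}$ whose defining functions are smooth and nondegenerate but \emph{not} convex. Lasserre showed that the KKT conditions cannot tell this class from convex programming, and asked whether it admits efficient algorithms. We determine its oracle complexity. With exact first-order information it is that of convex programming: a randomized method reaches accuracy $\eps$ after $O(\eps^{-1/2})$ evaluations, whatever the dimension and the number of constraints. With noisy constraint values it is not: up to logarithms, $\eps^{-4}$ evaluations are necessary and sufficient, against $\eps^{-2}$ for convex $g_j$. We also prove that the class cannot be reduced to convex programming. A set in $\R^3$ given by two polynomial inequalities is not a projection of the feasible set of any differentiable convex program satisfying Slater's condition, and for a set given by two $C^\infty$ inequalities even linear matrix inequalities do not help.
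\end{abstract}

\keywords{Convex optimization; nonconvex representation; oracle complexity; lifts}
\subjclass{90C25 90C60 65K05}

\maketitle

\section{Introduction}

Let $f,g_1,\dots,g_m:\R^n\to\R$ be differentiable. This paper is about the problem
\begin{equation}\label{pb}
f^*=\min\{f(x):x\in\K\},\qquad \K=\{x\in\R^n: g_j(x)\le0,\ j=1,\dots,m\},
\end{equation}
in which $f$ and $\K$ are convex while the $g_j$ need not be. Slater's condition is assumed, so some point satisfies all the inequalities strictly. The representation is also assumed \emph{nondegenerate}:
\begin{equation}\label{nd}
\nabla g_j(x)\ne0\quad\text{if } x\in\K\text{ and }g_j(x)=0 .
\end{equation}
Lasserre \cite{las1} proved that the minimizers of such a problem are exactly its Karush--Kuhn--Tucker (KKT) points, as they are in \emph{convex programming}, where every $g_j$ is convex. For optimality conditions, then, only the geometry of $\K$ counts; see \cite{dl} for nonsmooth data. He closed by asking whether efficient algorithms exist for some class of these problems. In \cite{las2} he showed that the stationary points of the logarithmic barrier accumulate at minimizers. No rate is given there, and he warns that efficiency will depend on the representation.

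Some algorithms do not depend on it. Given an interior point, the ellipsoid method needs only a membership test \cite{gls}, at a cost that grows with $n$. Renegar's radial method \cite{ren} takes $O(\eps^{-2})$ iterations, each with a line search to the boundary. The faster dimension-free bounds that we know of use the convexity of each constraint separately. This is so for the $O(\eps^{-1})$ bound for the moving balls method \cite{bcp}, for the accelerated rates of \cite{mj} and the optimal $O(\eps^{-1/2})$ bound of \cite{zl}, and for the gauge methods of \cite{lg}, which need each set $\{g_j\le0\}$ to be convex. The obstacle is that the linearization of a nonconvex $g_j$ may cut off a part of $\K$, and accelerated methods accumulate such errors.

We answer Lasserre's question for data with Lipschitz gradients and a known interior point, and we find where the representation does begin to matter.

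\emph{With exact information it does not matter.} A randomized method produces feasible points and reaches accuracy $\eps$ after $O(\eps^{-1/2})$ evaluations of the data, with a constant independent of $n$ and $m$ (Theorem \ref{exact}). This order is optimal even when $\K$ is a ball.

\emph{With inexact information it does.} If the values of the $g_j$ are observed with Gaussian noise, the complexity is $\eps^{-4}$ up to logarithms, whereas it is $\eps^{-2}$ for convex $g_j$. If they are observed with errors of size $\delta$, the attainable accuracy is of order $\sqrt\delta$ instead of $\delta$ (Theorems \ref{upper} and \ref{lower}). In the hard instances $f$ is linear and $\K$ is half of a ball, so the loss is due to the representation alone.

\emph{A convex representation may not exist.} The example in \cite{las1} can be rewritten as a linear matrix inequality (LMI), and one might suspect that some convex rewriting is always available. It is not, even with extra variables, arbitrary differentiable convex inequalities and LMIs of any size (Theorem \ref{univ}). Without LMIs, two polynomial inequalities in $\R^3$ already give a counterexample (Example \ref{poly}). Obstructions to lifts by various cones are known \cite{faw,sau,sch}, and we use that of Scheiderer \cite{sch}. What is new is an obstruction that holds for nondegenerate representations and survives the addition of arbitrary differentiable convex constraints.

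The algorithm combines known tools. Its inner step is the moving balls step of Auslender, Shefi and Teboulle \cite{ast}, whose second-order accuracy under a constraint qualification is studied in \cite{lt}. Its outer loop is Nesterov's scheme \cite{nes}. Bias is removed by multilevel Monte Carlo \cite{gil,bg}, in the way that Asi et al.\ \cite{asi} and Carmon et al.\ \cite{recapp} introduced for inexact proximal points. These tools apply here because of Lemma \ref{inner}, a quantitative counterpart of Lasserre's theorem.

\section{Main results}

We write $B(x,s)$ for the closed Euclidean ball, and $P_S$, $N_S(x)$ and $\ri S$ for the projection onto a convex set $S$, its normal cone at $x$ and its relative interior.

\subsection{Exact information}

We begin by putting numbers on the hypotheses.

\begin{assumption}\label{ass}
The function $f$ and the set $\K$ are convex. A point $x_0$ and positive constants $L_f,L,G,D,r,\sigma$ are known such that:
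\begin{enumerate}
\item[(i)] $\nabla f$ is $L_f$-Lipschitz, each $\nabla g_j$ is $L$-Lipschitz, and $\|\nabla f\|\le G$ on $\K$;
\item[(ii)] $\K$ has diameter at most $D$ and contains $B(x_0,r)$;
\item[(iii)] $\|\nabla g_j(x)\|^2+L|g_j(x)|\ge\sigma^2$ for all $x\in\K$ and all $j$.
\end{enumerate}
\end{assumption}

As $\K$ is compact, (iii) holds for some $\sigma>0$ if and only if \eqref{nd} holds. A \emph{call} at a point of $\R^n$ returns the values and gradients of $f,g_1,\dots,g_m$ there. An \emph{$\eps$-solution} is a point $x\in\K$ with $f(x)\le f^*+\eps$. Put
\[
\rho=\min\Big\{D,\ \frac{\sigma r}{16LD}\Big\},\qquad M=L_f+\frac{100\,G}{\rho}.
\]

Let $w\in\R^n$ and $\eta\ge0$. Suppose that we have affine functions $\ell_j$ with
\begin{equation}\label{lin}
|g_j(y)-\ell_j(y)|\le \tfrac L2\big(\|y-w\|^2+\eta^2\big)\qquad(y\in\R^n).
\end{equation}
A call at $w$ provides them, even if the values $g_j(w)$ are wrong by up to $L\eta^2/2$. They define an intersection of $m$ balls,
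\[
\K(w,\eta)=\big\{y:\ \ell_j(y)+\tfrac L2\big(\|y-w\|^2+\eta^2\big)\le0,\ j=1,\dots,m\big\}\subset\K .
\]

\begin{lem}\label{inner}
Let Assumption \ref{ass} hold. If $y\in\K$ and $e^2:=\|y-w\|^2+\eta^2\le\rho^2$, then $\K(w,\eta)$ contains a point within distance $e^2/\rho$ of $y$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{depth}
B(x,s)\subset\K\ \text{ and }\ s\le\frac{\sigma}{2L}\quad\Longrightarrow\quad g_j(x)\le-\frac{\sigma s}4 .
\end{equation}
If $\|\nabla g_j(x)\|\ge\sigma/2$, a step of length $s$ along the gradient stays in $\K$, so $0\ge g_j(x)+\sigma s/2-Ls^2/2\ge g_j(x)+\sigma s/4$. Otherwise (iii) gives $|g_j(x)|\ge3\sigma^2/(4L)\ge\sigma s/4$.

Now let $t=e^2/(\rho D)\le1$ and $y_t=y+t(x_0-y)$, so that $\|y_t-y\|\le tD=e^2/\rho\le e$. Since $\K$ is convex it contains $B(y_t,tr)$, and $tr\le\rho\le\sigma/(2L)$. By \eqref{depth},
\[
g_j(y_t)\le-\frac{\sigma r e^2}{4\rho D}\le-4Le^2 .
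\]
By \eqref{lin}, the $j$th function defining $\K(w,\eta)$ is at most
\[
g_j(y_t)+L\big(\|y_t-w\|^2+\eta^2\big)\le-4Le^2+L\big(2e^2+2\|y_t-y\|^2\big)\le0
\]
at $y_t$. Hence $y_t\in\K(w,\eta)$.
\end{proof}

The method has two parameters, a tolerance $\eta\in[0,\rho/50]$ and a depth $J\in\{1,2,\dots,\infty\}$. The value $J=\infty$ is allowed only when $\eta=0$. Set
\[
\eta_i=2^{-i}\eta,\qquad \omega_i=7\cdot8^{-i},\qquad \tau=\frac{\rho}{200D},
\]
\[
A_0=1,\qquad a_k=\min\big\{\tau A_k,\ \tfrac14\sqrt{A_k}\big\},\qquad A_{k+1}=A_k+a_k ,
\]
and $p_0=x_0$. Step $k=0,1,\dots$ is as follows.
\begin{enumerate}
\item[1.] Put $w=(A_kx_k+a_kp_k)/A_{k+1}$ and $v=w-\nabla f(w)/M$. Draw an independent integer $I\ge1$ with $\mathbb P(I=i)=\omega_i$.
\item[2.] Put $u_0=w$ and $u_{i+1}=P_{\K(u_i,\eta_i)}(v)$. Compute this sequence up to $u_I$ if $I\le J$, and up to $u_1$ otherwise.
\item[3.] Put $\hat h=(u_{I-1}-u_I)/\omega_I$ if $I\le J$, and $\hat h=0$ otherwise. Then set
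\[
x_{k+1}=u_1,\qquad p_{k+1}=P_{B(x_0,D)}(p_k-a_k\hat h).
\]
\end{enumerate}
The functions $\ell_j$ may be random and may depend on earlier calls, provided that \eqref{lin} always holds.

\begin{prop}\label{pot}
Under Assumption \ref{ass} the method is well defined, every $x_k$ lies in $\K$, and
\begin{equation}\label{bound}
\E f(x_N)-f^*\le M\Big(\frac{(1+16^{-J}N)D^2}{A_N}+2^JN\eta^2+2^{1-J}D\eta\Big).
\end{equation}
For $J=\infty$ the right-hand side is read as $MD^2/A_N$.
\end{prop}

\begin{proof}
Suppose that $x_k\in\K$ and $p_k\in B(x_0,D)$. Then $\dist(w,\K)\le\tau D=\rho/200$, and so $\|\nabla f(w)\|\le G+L_f\rho/200\le3M\rho/200$. Let
\[
u^*=P_\K(v),\qquad h=w-u^*,\qquad R=\|v-u^*\| .
\]
Both $R$ and $\|h\|$ are at most $\dist(w,\K)+\|v-w\|\le\rho/50$.

\emph{The inner loop.} Consider the whole sequence $(u_i)_{i\le J}$, which is independent of $I$. We claim that $e_i=\|u_i-u^*\|$ satisfies
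\begin{equation}\label{contr}
e_i\le4^{-i}\|h\|+2^{-i}\eta .
\end{equation}
This is clear for $i=0$. If it holds for $i$, then $e^2:=e_i^2+\eta_i^2\le\rho^2/500$. By Lemma \ref{inner}, $\K(u_i,\eta_i)$ contains a point within $e^2/\rho$ of $u^*$. So $u_{i+1}$ exists, and $\|u_{i+1}-v\|\le R+e^2/\rho$. As $u_{i+1}\in\K$ and $u^*=P_\K(v)$,
\begin{equation}\label{step}
e_{i+1}^2\le\|u_{i+1}-v\|^2-R^2\le e^2\Big(\frac{2R}\rho+\frac{e^2}{\rho^2}\Big)\le\frac{e_i^2+\eta_i^2}{16}.
\end{equation}
Thus $e_{i+1}\le(e_i+\eta_i)/4$, which proves the claim.

Expectations are now conditional on the earlier steps. The mean of $\hat h$ telescopes to $w-\E u_J$, with $u_\infty=u^*$. Also $\|u_{i-1}-u_i\|\le5\cdot4^{-i}\|h\|+3\cdot2^{-i}\eta$ by \eqref{contr}. Therefore
\begin{equation}\label{mom}
\begin{gathered}
\|\E\hat h-h\|\le4^{-J}\|h\|+2^{-J}\eta,\\
\E\|\hat h\|^2\le\sum_{1\le i\le J}\frac{50\cdot16^{-i}\|h\|^2+18\cdot4^{-i}\eta^2}{7\cdot8^{-i}}\le8\|h\|^2+6\cdot2^J\eta^2 .
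\end{gathered}
\end{equation}

\emph{The outer loop.} The function $Q(u)=f(w)+\langle\nabla f(w),u-w\rangle+\frac M2\|u-w\|^2$ majorizes $f$, and it equals $\frac M2\|u-v\|^2$ up to a constant. For $y\in\K$, the convexity of $\K$ and of $f$ gives
\[
Q(u^*)\le Q(y)-\tfrac M2\|y-u^*\|^2\le f(y)+M\langle h,w-y\rangle-\tfrac M2\|h\|^2 .
\]
By \eqref{step} with $i=0$, we have $Q(u_1)\le Q(u^*)+\frac M{32}(\|h\|^2+\eta^2)$. Hence
\[
f(x_{k+1})\le f(y)+M\langle h,w-y\rangle-\tfrac{15}{32}M\|h\|^2+\tfrac1{32}M\eta^2 .
\]
Let $x^*$ be a minimizer. Add this inequality for $y=x_k$ with weight $A_k$ and for $y=x^*$ with weight $a_k$, and note that $A_k(w-x_k)+a_k(w-x^*)=a_k(p_k-x^*)$. Since $x^*\in B(x_0,D)$, we also have
\[
\|p_{k+1}-x^*\|^2\le\|p_k-x^*\|^2-2a_k\langle\hat h,p_k-x^*\rangle+a_k^2\|\hat h\|^2 .
\]
So $\Psi_k=A_k(f(x_k)-f^*)/M+\frac12\|p_k-x^*\|^2$ satisfies
\[
\E\Psi_{k+1}-\Psi_k\le2Da_k\|\E\hat h-h\|+\tfrac12a_k^2\,\E\|\hat h\|^2-\tfrac{15}{32}A_{k+1}\|h\|^2+\tfrac1{32}A_{k+1}\eta^2 .
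\]
Insert \eqref{mom}, and use $a_k^2\le A_{k+1}/16$ together with
\[
2Da_k4^{-J}\|h\|\le\tfrac18A_{k+1}\|h\|^2+\tfrac12\,16^{-J}D^2 .
\]
The coefficient of $A_{k+1}\|h\|^2$ becomes $\frac18+\frac14-\frac{15}{32}<0$, and we are left with
\[
\E\Psi_{k+1}-\Psi_k\le16^{-J}D^2+2^JA_{k+1}\eta^2+2^{1-J}a_kD\eta .
\]
Finally $\Psi_0\le GD/M+D^2/2\le D^2$. Sum over $k<N$ and divide by $A_N$.
\end{proof}

\begin{thm}\label{exact}
Let Assumption \ref{ass} hold and let the calls be exact. For every $\eps>0$, the method returns a point $x\in\K$ with $\E f(x)\le f^*+\eps$ after an expected number of calls at most
\[
c\,\Big(\sqrt{\frac{MD^2}{\eps}}+\frac D\rho\log\frac{2D}\rho\Big),
\]
where $c$ is an absolute constant.
\end{thm}

\begin{proof}
Take $\eta=0$ and $J=\infty$, and stop once $A_N\ge MD^2/\eps$. A step makes $I$ calls, and $\E I=8/7$. The sequence $A_k$ is multiplied by $1+\tau$ until it exceeds $(4\tau)^{-2}$, which takes $O(\tau^{-1}\log\tau^{-1})$ steps. From then on $\sqrt{A_k}$ increases by at least $1/9$ at each step. Now apply \eqref{bound}.
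\end{proof}

The order $\eps^{-1/2}$ cannot be improved in high dimension, even over a ball and even by randomized methods \cite{ny,ws}. So with exact calls a nonconvex representation costs nothing in the rate. We count calls only: each is followed by a projection onto an explicit intersection of balls, much as each call in \cite{zl} is followed by a quadratic program. The deterministic choice $\hat h=w-u_J$ also satisfies the two bounds in \eqref{mom}. With $16^J\ge N$ it gives the same result at the cost of a factor $\log N$.

\subsection{Inexact information}

We now perturb the values $g_j(x)$ returned by a call and leave everything else exact. In the \emph{Gaussian model} each value receives an independent standard normal error. In the \emph{$\delta$-model} each receives an error of size at most $\delta$, which may depend on the calls made so far. The $O(\cdot)$ terms below depend on the constants of Assumption \ref{ass}, but not on $n$ or $m$.

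\begin{thm}\label{upper}
Let Assumption \ref{ass} hold, and let $\eps$ and $\delta$ be small. With probability at least $2/3$, the method finds
\begin{enumerate}
\item[(a)] an $\eps$-solution after $O(\eps^{-4}\log(m/\eps))$ calls, in the Gaussian model;
\item[(b)] an $O(\sqrt\delta)$-solution after $O(\delta^{-1/4})$ calls, in the $\delta$-model.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\eta=\eps^{5/6}$ and $J=\lceil\log_2\eps^{-1/6}\rceil$, and let $N=O(\eps^{-1/2})$ be the first index with $A_N\ge1/\eps$. Each term in \eqref{bound} is then $O(\eps)$, and $\eta_i\ge\eps$ for all $i<J$.

For (b), choose $\eps=\sqrt{2\delta/L}$. A single call at $u_i$ then gives \eqref{lin}, and Markov's inequality applies to the error and to the number of calls.

For (a), average the values from
\[
n_i=\big\lceil8L^{-2}\eta_i^{-4}\log(20\,mNJ)\big\rceil
\]
calls at $u_i$. An average is wrong by more than $L\eta_i^2/2$ with probability at most $1/(10\,mNJ)$, and at most $mNJ$ averages are formed. So with probability at least $9/10$ the run coincides with the one in which each averaged error is clipped to $[-L\eta_i^2/2,L\eta_i^2/2]$. Proposition \ref{pot} applies to the clipped run. Its expected number of calls is at most
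\[
N\Big(n_0+\sum_{i=1}^J\omega_i(n_0+\dots+n_{i-1})\Big)=O\big(N2^J\eta^{-4}\log(m/\eps)\big)=O\big(\eps^{-4}\log(m/\eps)\big).
\]
By Markov's inequality, the error and the number of calls are both within ten times their expectations with probability at least $8/10$. It remains to rescale $\eps$.
\end{proof}

For convex $g_j$, bounded together with their gradients on $\K$, standard methods do much better. By \eqref{depth}, $g_j(x_0)\le-\gamma$ for a constant $\gamma>0$, so the optimal multipliers have sum at most $GD/\gamma$. Put $\Lambda=2GD/\gamma$, and apply stochastic mirror descent \cite[\S3]{njls} to the Lagrangian on $B(x_0,D)\times\{\lambda\ge0:\sum_j\lambda_j\le\Lambda\}$. After $N$ calls its output $\bar x$ satisfies
\[
\E\Big[f(\bar x)+\Lambda\max\{0,g_1(\bar x),\dots,g_m(\bar x)\}\Big]-f^*=O\big(\log(2m)/\sqrt N\big)
\]
in the Gaussian model, and the same with an extra term $O(\delta)$ in the $\delta$-model. A proportionally short step towards $x_0$ restores feasibility. Thus $O(\eps^{-2}\log^2(2m))$ calls suffice in the first model, and accuracy $O(\delta)$ is attainable in the second. The gap with Theorem \ref{upper} is real.

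\begin{thm}\label{lower}
Let $0<\eps\le1/4$ and let $d\ge\eps^{-6}$ be an integer. There are $d$ instances of \eqref{pb} with $n=m=d+1$, with $f$ linear and $\K$ half of the unit ball, that satisfy Assumption \ref{ass} with the same $x_0$ and with absolute constants, and for which the following holds. Let a randomized method make at most $N$ calls.
\begin{enumerate}
\item[(a)] In the Gaussian model, if $N\le\eps^{-4}/64$, then on one of the instances it returns an $\eps/4$-solution with probability at most $3/8$.
\item[(b)] In the $\delta$-model with $\delta=4\eps^2$, on one of the instances and for suitable errors it returns a $\sqrt\delta/8$-solution with probability at most $16(N+1)/(\delta d)$.
\end{enumerate}
\end{thm}

As $d$ is arbitrarily large, (b) says that no number of calls independent of $n$ and $m$ achieves accuracy $\sqrt\delta/8$.

\begin{proof}
Write $x=(y,z)\in\R^d\times\R$ and let $f(x)=z$. Let $\varphi$ be the odd function with
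\[
\varphi'(t)=\min\big\{1,\ \max\{0,\ 2-|t|/\eps\}\big\}.
\]
Then $\varphi(t)=t$ for $|t|\le\eps$, $|\varphi|\le2\eps$, and $\eps\varphi'$ is $1$-Lipschitz. Let $\chi(y)\in[0,1]$ be a fixed smooth function of $\|y\|^2$, equal to $1$ for $\|y\|\le1$ and to $0$ for $\|y\|\ge2$. For $l\in\{1,\dots,d\}$, instance $l$ has the constraint $\|x\|^2-1\le0$ and the $d$ constraints
\[
g_j^l(x)=\eps\chi(y)\big(y_l-\varphi(y_l)+\varphi(y_j)\big)-z-4\eps^2\,\mathbf 1_{\{j\ne l\}}\le0 .
\]
We have $g_j^l\le g_l^l=\eps\chi(y)y_l-z$ everywhere. So the feasible set is
\[
\K=\{(y,z):\ \|y\|^2+z^2\le1,\ z\ge\eps y_l\}.
\]
The values and gradients of the constraints are bounded on $\K$, and the gradients are Lipschitz, with absolute constants. Since $\partial g_j^l/\partial z=-1$, Assumption \ref{ass} holds with $x_0=(0,1/2)$, $r=1/4$, $D=2$ and $G=\sigma=1$.

Say that a point $(y,z)$ \emph{hits} $l$ if $\|y\|<2$ and $|y_l|>\eps$. A point hits at most $4/\eps^2$ indices. Since $f^*=-\eps/\sqrt{1+\eps^2}\le-3\eps/4$, an $\eps/4$-solution of instance $l$ has $y_l\le-1/2$, and so it hits $l$. Let $\mathcal H_l$ be the event that one of the calls, or the output, hits $l$. Consider the reference functions
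\[
g_j^0(x)=\eps\chi(y)\varphi(y_j)-z-4\eps^2,\qquad \tilde g_j^{\,l}=g_j^0+4\eps^2\,\mathbf 1_{\{j=l\}} .
\]
At a point that does not hit $l$, the functions $g_j^l$ and $\tilde g_j^{\,l}$ have the same value and the same gradient.

Let $\mathbb P_0$ be the law of the run, in either model, when the calls are answered with $g^0$; in the $\delta$-model these answers carry no error. Then $\sum_l\mathbb P_0(\mathcal H_l)\le4(N+1)/\eps^2$, so some $l$ satisfies
\begin{equation}\label{hit}
\mathbb P_0(\mathcal H_l)\le\frac{4(N+1)}{\eps^2d}.
\end{equation}

In the $\delta$-model, the answers for $g^0$ are admissible for instance $l$ until the first hit. So \eqref{hit} proves (b).

In the Gaussian model, let $\mathbb P_l$ and $\tilde{\mathbb P}_l$ be the laws of the run for $g^l$ and $\tilde g^{\,l}$. They agree until the first hit, so $\mathbb P_l(\mathcal H_l)=\tilde{\mathbb P}_l(\mathcal H_l)$. A call to $\tilde g^{\,l}$ differs from a call to $g^0$ only by a shift of $4\eps^2$ in the mean of one standard normal variable. By the chain rule, the relative entropy between $\mathbb P_0$ and $\tilde{\mathbb P}_l$ is at most $8N\eps^4$. Pinsker's inequality and \eqref{hit} give
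\[
\mathbb P_l(\mathcal H_l)\le4(N+1)\eps^4+2\eps^2\sqrt N\le\tfrac18+\tfrac14 . \qedhere
\]
\end{proof}

The proof shows what goes wrong. A nonconvex constraint whose slack is of order $\eps^2$ can have a slope that is wrong by $\eps$. To know which gradients to trust, one must resolve the values to order $\eps^2$.

\subsection{Sets with no convex representation}

The instances above have an obvious convex representation, which is hidden from the method. We now show that there may be none to find.

A \emph{convex model} of a set $S$ is an identity $S=\pi(\tilde S)$, where $\pi$ is affine and
\[
\tilde S=\{\xi\in O:\ h_i(\xi)\le0\ (i=1,\dots,p),\quad T_l(\xi)\in D_l\ (l=1,\dots,s)\}.
\]
Here $O$ is an open convex set in a space of any finite dimension. The $h_i$ are differentiable convex functions on $O$, all negative at some point of $\tilde S$. The $T_l$ are affine, and the $D_l$ are closed convex sets, which we call the \emph{side sets}. Semidefinite cones as side sets give LMIs, and no constraint qualification is asked of them. Slater's condition on the $h_i$ is essential, since every closed convex set $S$ is described by $\dist(x,S)^2\le0$.

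A star denotes the adjoint of the linear part of an affine map. Note that $\nu\in N_S(\pi\xi)$ if and only if $\pi^*\nu\in N_{\tilde S}(\xi)$.

\begin{lem}\label{model}
In a convex model, replace each $D_l$ by its smallest face containing $T_l(\tilde S)$. This does not change $\tilde S$, and the following statements hold.
\begin{enumerate}
\item[(a)] For $\xi\in\tilde S$, the cone $N_{\tilde S}(\xi)$ consists of the sums $\sum_i\lambda_i\nabla h_i(\xi)+\sum_lT_l^*\nu_l$ with $\lambda_i\ge0$, $\lambda_ih_i(\xi)=0$ and $\nu_l\in N_{D_l}(T_l\xi)$.
\item[(b)] Let $\Phi\subset\tilde S$ be convex and let $\bar\xi\in\ri\Phi$. If $h_i(\bar\xi)=0$, then $h_i$ and its linearization at $\bar\xi$ both vanish on $\Phi$, and $\nabla h_i$ is constant on $\Phi$.
\end{enumerate}
\end{lem}

\begin{proof}
At a point of $\ri\tilde S$ every $h_i$ is negative and every $T_l$ takes its value in $\ri D_l$. So (a) is the usual calculus of normal cones \cite[Cor.~23.7.1, Cor.~23.8.1, Th.~23.9]{roc}.

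For (b), the linearization $\ell$ satisfies $\ell\le h_i\le0$ on $\Phi$ and vanishes at a relative interior point. Hence $\ell=h_i=0$ on $\Phi$. Every point of $\Phi$ then minimizes $h_i-\ell$ over $O$, so $\nabla h_i=\nabla\ell$ there.
\end{proof}

The next theorem says that two smooth nondegenerate inequalities can encode an arbitrary compact convex set, in a way that differentiable convex constraints cannot absorb.

\begin{thm}\label{univ}
For every nonempty compact convex set $C\subset\R^d$ there is a compact convex set $\K\subset\R^{d+2}$, defined by two $C^\infty$ inequalities that satisfy Slater's condition and \eqref{nd}, with the following property. If $\K$ has a convex model with side sets $D_1,\dots,D_s$, then $C$ is an affine image of a set defined by finitely many linear inequalities and by conditions $\nu_l\in N_l$, where $N_l$ is a normal cone of a face of $D_l$.

In particular, there is such a set $\K$ that has no convex model whose side sets are semidefinite cones.
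\end{thm}

\begin{proof}
\emph{A convex body with a prescribed normal cone.} Let $C'=C\times\{1\}$, and put
\[
\psi(x)=\tfrac12\|x\|^2+\max_{c\in C'}\langle c,x\rangle,\qquad \Omega=\{x\in\R^{d+1}:\psi(x)\le0\}.
\]
Since $\psi$ is strongly convex and $\psi(0,\dots,0,-1)<0$, the set $\Omega$ is a strictly convex body. It has $0$ on its boundary, and $N_\Omega(0)=\cone C'$.

Let $c$ be a point of $C$ exposed by a vector $a\ne0$. For small $t>0$ the equation $\psi(ta,s)=0$ has a solution $s$ that tends to $0$ with $t$. At this boundary point $\psi$ has gradient $(ta,s)+(c,1)$. By Straszewicz's theorem \cite[Th.~18.6]{roc}, $C$ is the closed convex hull of countably many exposed points $c$. We can therefore choose distinct nonzero points $e_i\in\partial\Omega$ tending to $0$, with outer normals $n_i$, such that each of these vectors $(c,1)$ is a cluster point of $(n_i)$. Put $\ell_i(x)=\langle n_i,x-e_i\rangle$. Passing to the limit in $\ell_i\le0$ shows that, for every convex set $\Omega'$,
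\begin{equation}\label{sandwich}
\Omega\subset\Omega'\subset\bigcap_i\{\ell_i\le0\}\quad\Longrightarrow\quad N_{\Omega'}(0)=\cone C' .
\end{equation}

\emph{The set $\K$.} Let $\theta$ be a $C^\infty$ convex function that vanishes on $(-\infty,0]$ and has $\theta'>0$ on $(0,\infty)$. Let $\mu$ be a probability measure with support $C'$. The function
\[
H(x)=\int\theta\big(\tfrac12\|x\|^2+\langle c,x\rangle\big)\,d\mu(c)
\]
is $C^\infty$, convex and nonnegative. It vanishes exactly on $\Omega$, and $\nabla^2H\succ0$ outside $\Omega$.

Choose $C^\infty$ functions $\beta_i\ge0$, supported in pairwise disjoint closed balls, with $\beta_i=1$ on an open neighbourhood $U_i$ of $e_i$. By strict convexity, $\Omega\cap\{\ell_i\ge0\}=\{e_i\}$. So the compact set $(\operatorname{supp}\beta_i\cap\{\ell_i\ge0\})\setminus U_i$ misses $\Omega$, and for small $\eps_i>0$ the Hessian of $H+\eps_i\beta_i\ell_i$ is positive definite on it. On $U_i$ this function is $H$ plus an affine function. It follows that
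\[
H+\eps_i\beta_i\max\{\ell_i,0\}=\max\{H,\ H+\eps_i\beta_i\ell_i\}
\]
is locally convex. Decrease the $\eps_i$ so that $k=\sum_i\eps_i\beta_i\ell_i$ converges uniformly with all its derivatives. The supports are disjoint, so $F=\max\{H,H+k\}$ is a limit of convex functions and is convex. It vanishes exactly on $\Omega$. Put
\[
g_1=H(x)+z^2-z,\qquad g_2=H(x)+k(x)+z^2-z .
\]
Then $\K=\{(x,z):F(x)+z^2-z\le0\}$ is compact and convex, and Slater's condition holds at $(0,1/2)$. If $g_j$ is active at a point of $\K$, it touches the convex function $F+z^2-z$ from below there. Its gradient is then a subgradient of that function at a point that is not a minimizer. Hence it is a nonzero normal to $\K$, and \eqref{nd} holds. In particular
\begin{equation}\label{crease}
(\eps_in_i,-1)=\nabla g_2(e_i,0)\in N_\K(e_i,0).
\end{equation}
Note also that $\K\cap\{z=0\}=\Omega\times\{0\}$.

\emph{Removing the functions $h_i$.} Let $\K=\pi(\tilde S)$ be a convex model, reduced as in Lemma \ref{model}. Let $\Phi$ be the part of $\tilde S$ lying over $\{z=0\}$, and let $\bar\xi\in\ri\Phi$. Replace every $h_i$ that vanishes at $\bar\xi$ by its linearization at $\bar\xi$. This gives a set $\tilde S'\supset\tilde S$. By Lemma \ref{model}, every normal to $\tilde S$ at a point of $\Phi$ is still normal to $\tilde S'$. Hence \eqref{crease} shows that
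\[
\Omega'=\{x:(x,0)\in\pi(\tilde S')\}
\]
satisfies the inclusions in \eqref{sandwich}. Therefore $C=\{c:(c,1)\in N_{\Omega'}(0)\}$.

The description of $\Omega'$ is itself a convex model. Indeed, the remaining $h_i$ are negative at $\bar\xi$, and the linearizations and the equation $z=0$ can be counted as polyhedral side sets. Apply Lemma \ref{model}(a) to this model at one point lying over $0$. It expresses the condition $(c,1)\in N_{\Omega'}(0)$ as a linear equation in $c$, in nonnegative scalars, and in vectors $\nu_l$ from fixed normal cones of faces of the side sets. This is the first assertion.

A face of a semidefinite cone has the form $\{VXV^{\mathsf T}:X\succeq0\}$, and its normal cone at $A$ is the spectrahedron $\{Y:V^{\mathsf T}YV\preceq0,\ \langle Y,A\rangle=0\}$. So if all side sets are semidefinite cones, $C$ is a projection of a spectrahedron. Scheiderer \cite{sch} proved that some compact convex semialgebraic sets $C$ are not.
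\end{proof}

Two constraints are the fewest possible. With one nondegenerate constraint, $\K$ has a unique supporting hyperplane at each boundary point, and the squared gauge about an interior point gives a differentiable convex representation. What the proof exploits is a crease whose angle tends to zero. This already happens for polynomials in three variables.

\begin{ex}\label{poly}
For $x\in\R^2$ put $t=x_1^2-x_2$ and $q(x)=8t^3+4x_1^2t^2+x_1^4t$. Let
\[
\K=\{(x,z)\in\R^3:\ -z\le0,\ \ q(x)-z\le0\}.
\]
Slater's condition and \eqref{nd} are obvious. We claim that \emph{$\K$ is convex, but has no convex model with polyhedral side sets}. That is, $\K$ is not a projection of the feasible set of any differentiable convex program that satisfies Slater's condition.

Since $q=t\,(4t^2+(2t+x_1^2)^2)$, the set $\Omega=\{q\le0\}$ is the convex set $\{x_2\ge x_1^2\}$. Along a line with $\dot x_1=\alpha$ we have $\ddot t=2\alpha^2$. Writing $\beta=\dot t$, we get
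\[
\ddot q=(56t^2+28x_1^2t+2x_1^4)\,\alpha^2+2(16x_1t+4x_1^3)\,\alpha\beta+(48t+8x_1^2)\,\beta^2 .
\]
The determinant of this form is $2688t^3+1536x_1^2t^2+192x_1^4t$, so $\ddot q\ge0$ outside $\Omega$. On any line, $\max\{q,0\}$ is thus continuous and nonnegative, zero on an interval (possibly empty), and convex on each side of it. Hence it is convex, and so is its epigraph $\K$.

Suppose that $\K=\pi(\tilde S)$ is a model with polyhedral side sets. Restrict to the affine hull of $\tilde S$, and count the affine inequalities that are not identically tight among the $h_i$. Then no side sets remain. Let $\Phi$ be the part of $\tilde S$ over $\{z=0\}$, let $\bar\xi\in\ri\Phi$, and write $\pi(\bar\xi)=(\bar x,0)$. Let $\Gamma$ be the polyhedral cone generated by those $\nabla h_i(\bar\xi)$ for which $h_i(\bar\xi)=0$. By Lemma \ref{model}(b), $\Gamma\subset N_{\tilde S}(\xi)$ for all $\xi\in\Phi$, and $\Gamma$ is orthogonal to $\Phi-\Phi$.

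For $s\ne0$ let $e=(s,s^2)$, and choose $\xi_s\in\Phi$ over $(e,0)$. The vector $(\nabla q(e),-1)$ is normal to $\K$ at $(e,0)$, and $\nabla q(e)=s^4(2s,-1)\ne0$. By Lemma \ref{model},
\[
\pi^*(\nabla q(e),-1)=a_s+b_s,\qquad a_s\in\Gamma,
\]
where $b_s$ is a nonnegative combination of gradients at $\xi_s$ of constraints that are active at $\xi_s$ but not at $\bar\xi$. Those constraints hold on a ball $B(\bar\xi,\kappa)$ independent of $s$, so $\langle b_s,\xi-\xi_s\rangle\le0$ on that ball. Therefore, as $s\to0$,
\[
\kappa\|b_s\|\le\langle b_s,\xi_s-\bar\xi\rangle=\langle a_s+b_s,\xi_s-\bar\xi\rangle=\langle\nabla q(e),e-\bar x\rangle\longrightarrow0 .
\]
So $a_s$ tends to $a_0=\pi^*(0,-1)$, and $a_0\in\Gamma$. Near $a_0$ the polyhedron $\Gamma$ coincides with a cone with apex $a_0$. Hence $2a_s-a_0\in\Gamma$ for small $s$, and
\[
\pi^*(2\nabla q(e),-1)=(2a_s-a_0)+2b_s\in N_{\tilde S}(\xi_s).
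\]
This says that $\max\{q(x),0\}\ge2\langle\nabla q(e),x-e\rangle$ for all $x$. That fails at $x=e+u\nabla q(e)$ for small $u>0$, and the claim is proved.

For real-analytic convex $h_i$, and in particular for convex polynomials, the conclusion holds without Slater's condition. Such a constraint either is negative on $\ri\tilde S$, or vanishes identically on the affine hull of $\tilde S$ within $O$ and can be dropped.
\end{ex}

Three questions are left open. We do not know whether a deterministic method can match Theorem \ref{exact}. The lower bound of Theorem \ref{lower} uses polynomially many constraints, and we have not determined the complexity under noise for small $m$. Finally, the functions in Theorem \ref{univ} are not polynomials. Is every compact convex set with a nondegenerate \emph{polynomial} representation a projection of a spectrahedron?

\end{document}
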